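# The Communication Cost of Both Distortion Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much each agent must communicate for a randomized voting rule over $m$ alternatives to have both low metric distortion and low unit-sum utilitarian distortion. Gkatzelis, Latifian, and Shah obtained near-optimal guarantees in both worlds from full rankings and showed that short prefixes of the rankings do not suffice. They proposed studying the tradeoff between communication and the two distortions. We determine this tradeoff up to factors polylogarithmic in $m$, in the one-round model where all agents answer the same query.

If the query is drawn at random, ordinal ballots of $4\lceil\log_2 m\rceil$ bits give metric distortion $3+\varepsilon$ and utilitarian distortion $O(\sqrt m\log^3 m/\varepsilon)$, for any $\varepsilon\in(0,1]$. This length is optimal up to a constant factor. If the query is deterministic, every ballot format needs $\tilde\Omega(m)$ bits to combine constant metric distortion with utilitarian distortion $\tilde O(\sqrt m)$.

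More generally, let ballots depend on utilities, and require metric distortion at most $D$ whichever utilities accompany the rankings. For finite $D\ge4$ and $C\log m\le b\le m$, where $C$ is an absolute constant, the optimal utilitarian distortion with $b$ bits is

$$\tilde\Theta\Big(\big(\tfrac mb\big)^{1/3}+\sqrt{\tfrac mD}\Big)\qquad\text{and}\qquad\tilde\Theta\Big(\tfrac mb+\tfrac{m}{\sqrt{bD}}+\tfrac{(m/b)^{3/2}}{\sqrt D}\Big)$$

for randomized and deterministic queries, respectively.

## 1 Introduction

A voting rule sees only the ballots of the agents, but its outcome is judged by their underlying cardinal preferences. The *distortion* of the rule is the worst-case factor lost in this way. It is usually studied in one of two models.

- In the *utilitarian* world, each agent has utilities for the $m$ alternatives that sum to one, and the rule should maximize the social welfare. The optimal distortion of randomized rules that use rankings is $\Theta(\sqrt m)$ [5, 9].

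- In the *metric* world, agents and alternatives are points in a metric space, and the rule should minimize the total distance to the winner. Here the optimal distortion is a constant [2].

A designer seldom knows which model fits an application. Gkatzelis, Latifian, and Shah [14] showed that she need not choose: their Truncated Harmonic rule has constant metric distortion and utilitarian distortion $\tilde O(\sqrt m)$. That rule uses full rankings, which take $\Theta(m\log m)$ bits. They also showed that with top-$t$ ballots, constant metric distortion forces utilitarian distortion $\Omega((m/t)^{3/2})$.

Yet each world alone needs very little communication. In the metric world it suffices to ask for top choices, and in the utilitarian world it suffices to ask for the alternative at a random rank. Does serving both worlds require long ballots, or is the top-$t$ format to blame? This is the question with which [14] closes: how do communication, metric distortion, and utilitarian distortion trade off when the ballot can be designed freely?

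We show that the answer depends on whether the questions on the ballot may be random.

| Rule | Bits per agent | Metric distortion | Utilitarian distortion |
|---|---|---|---|
| Random Dictatorship | $\lceil\log m\rceil$ | $\le3$ | $\Theta(m^{3/2})$ |
| Harmonic Rule (random rank) | $\lceil\log m\rceil$ | Unbounded | $\tilde\Theta(\sqrt m)$ |
| Truncated Harmonic | $\Theta(m\log m)$ | $\le3+\varepsilon$ | $O(\sqrt m\log m/\varepsilon)$ |
| **Certified Harmonic** (Theorem 1) | $4\lceil\log m\rceil$ | $\le3+\varepsilon$ | $O(\sqrt m\log^3m/\varepsilon)$ |

*Table 1: Our main rule and earlier rules. See [14] for the distortion bounds in the first three rows.*

### 1.1 Our Results

Throughout, all agents answer the same query in a single round, the winner may be random, and distortion is measured in expectation.

**Logarithmic ballots.** Our *Certified Harmonic* rule uses a random query. Each agent names two alternatives and answers $\lceil\log m\rceil$ three-way questions about her ranking. The rule matches the metric guarantee of Truncated Harmonic, and its utilitarian guarantee is within a factor $O(\log^2m)$ of that rule's (Theorem 1). Any rule with finite metric distortion needs $\log m$ bits.

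The obstacle is that metric distortion tolerates no sampling error. An alternative may be arbitrarily far from everyone, so choosing it by mistake with any positive probability gives unbounded distortion. Our questions produce certificates of proximity that are valid for every outcome of the randomness. When a group of agents is unlikely to obtain a certificate, we show that its members share alternatives higher in their rankings, and these supply the missing welfare.

**The tradeoff with randomized queries.** We next allow ballots to depend on utilities, as in [16, 17], and require the metric guarantee for all utilities consistent with the rankings. For $C\log m\le b\le m$ bits and a finite metric bound $D\ge4$, the optimal utilitarian distortion is $\tilde\Theta((m/b)^{1/3}+\sqrt{m/D})$ (Theorem 2). The first term is necessary without the metric constraint, and the second is necessary without the communication constraint. Imposing both constraints therefore costs only polylogarithmic factors more than imposing the harder one.

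**The tradeoff with deterministic queries.** Here the constraints interact. In the same range, the optimum is $\tilde\Theta(m/b+m/\sqrt{bD}+(m/b)^{3/2}/\sqrt D)$ (Theorem 3). In particular, constant metric distortion together with utilitarian distortion $\tilde O(\sqrt m)$ takes $\tilde\Omega(m)$ bits. Separately, these guarantees take only $O(\log m)$ and $\tilde O(\sqrt m)$ bits [3, 17]. Thus the full rankings used in [14] have nearly optimal length among all deterministic formats.

### 1.2 Related Work

Utilitarian distortion originates with Procaccia and Rosenschein [18]. Boutilier et al. [5] gave the Harmonic Rule and an $\Omega(\sqrt m)$ lower bound, which Ebadian et al. [9] matched. Borodin et al. [4] treated top-$t$ ballots. Our communication model is that of Mandal, Procaccia, Shah, and Woodruff [16]. That paper and its sequel [17] show that, with no metric requirement, utilitarian distortion $U$ takes $\tilde\Theta(m/U^3)$ bits with randomized queries and $\tilde\Theta(m/U)$ bits with deterministic ones.

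Metric distortion is due to Anshelevich et al. [2]. The optimal deterministic value is $3$ [13], and Random Dictatorship also achieves $3$ [3]. With full rankings, randomized rules attain smaller constants [7, 19, 6]. Kempe [15] proved that one-round rules with ordinal $b$-bit ballots and a deterministic winner have metric distortion $\Omega(m/b)$. His bound does not apply when the winner is random. Chen, Cheng, and Wang [8] study deterministic protocols with several rounds. None of these works bounds both distortions.

We borrow several ideas. Truncating harmonic probabilities to control metric cost comes from [14]. Our random slates use geometric sampling rates, as in Flajolet and Martin [11]. Reporting rounded utilities and restricting ballots to a random pool of alternatives both appear in [16]. Our main lower bound uses the spread method from work on sunflowers and thresholds [1, 12].

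## 2 Preliminaries

There is a set $\mathcal N$ of $n$ agents and a set $\mathcal A$ of $m\ge2$ alternatives. We write $\log$ for $\log_2$ and put $K=\lceil\log m\rceil$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide only factors polylogarithmic in $m$.

**Types.** The *type* of agent $i$ consists of a ranking $\sigma_i$ and a utility function $u_i:\mathcal A\to\mathbb R_{\ge0}$ that sums to one and is nonincreasing along $\sigma_i$. Let $r_i(Y)$ be the rank of $Y$ in $\sigma_i$. For $0\le k\le K$, let $T_i^k$ be the set of her top $\min(2^k,m)$ alternatives. The *level* of $Y$ for $i$ is $\lceil\log r_i(Y)\rceil$, the least $k$ with $Y\in T_i^k$.

**Voting rules.** A *$b$-bit query* maps types to ballots in $\{0,1\}^b$. It is *ordinal* if it depends only on the ranking. A *$b$-bit rule* draws one query, independently of the electorate, collects every agent's ballot, and then selects a possibly random winner. The rule has *deterministic elicitation* if it always uses the same query. Random Dictatorship selects the top choice of a uniformly random agent.

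### 2.1 Metric Framework

A pseudometric $d$ on $\mathcal N\cup\mathcal A$ is *consistent* with a profile of types if each $d(i,\cdot)$ is nondecreasing along $\sigma_i$. Put $\mathsf{sc}(Y)=\frac1n\sum_i d(i,Y)$. A rule has *metric distortion* at most $D$ if its winner $\hat Y$ satisfies

$$\mathbb E[\mathsf{sc}(\hat Y)]\le D\min_Y\mathsf{sc}(Y)$$

for every $n$, every profile of types, and every consistent $d$.

For ordinal queries this is the usual definition. For other queries, it assumes no link between distances and utilities beyond the ranking they share.

### 2.2 Utilitarian Framework

Put $\mathsf{sw}(Y)=\frac1n\sum_i u_i(Y)$ and regard $\mathsf{sw}$ as a vector, so that the optimal welfare is $\|\mathsf{sw}\|_\infty$. A rule has *utilitarian distortion* at most $U$ if $\|\mathsf{sw}\|_\infty\le U\,\mathbb E[\mathsf{sw}(\hat Y)]$ on every profile. Since $\|\mathsf{sw}\|_1=1$,

$$\|\mathsf{sw}\|_2^2\ge\frac1m\qquad\text{and}\qquad\|\mathsf{sw}\|_2^2\ge\frac{\|\mathsf{sw}\|_\infty}{\sqrt m}.\tag{1}$$

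Let $U^{\rm rand}(b,D)$ be the infimum of the utilitarian distortion over $b$-bit rules with metric distortion at most $D$. Define $U^{\rm det}(b,D)$ likewise for rules with deterministic elicitation.

In Sections 4 and 5, $\bar u_i$ denotes $u_i$ rounded down to multiples of $1/(2m)$. It is still nonincreasing along $\sigma_i$. Since $\|\mathsf{sw}\|_\infty\ge1/m$, we have

$$\|\bar u_i\|_1\ge\frac12\qquad\text{and}\qquad\Big\|\frac1n\sum_i\bar u_i\Big\|_\infty\ge\frac12\|\mathsf{sw}\|_\infty.\tag{2}$$

## 3 A Voting Rule with Logarithmic Ballots

Truncated Harmonic cuts each ranking at an alternative known to have low social cost. With short ballots and one round, agents cannot be asked about that alternative, because it is determined only after they vote. We instead decide where to cut using the following test.

**Definition 1 (Slate test).** For $k=1,\dots,K$, draw a *slate* $R_k\subseteq\mathcal A$ that contains each alternative with probability $2^{-k-1}$, with all choices independent. For each $k$, agent $i$ answers:

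- *high*, if $R_k\cap T_i^{k-1}\ne\emptyset$;
- *low*, if $R_k\cap T_i^k=\emptyset$;
- *neither*, otherwise.

Let $B_k$ be the smaller of the set of agents answering high and the set answering low. Let $E_0=\mathcal N$, and for $k\ge1$ let $E_k$ be a smallest set among $B_1,\dots,B_k$. Ties are broken in a fixed way. The agents in $E_k$ are *eligible at level $k$*.

An agent answers low at level $K$ only if $R_K=\emptyset$, in which case nobody answers high. Hence $E_K=\emptyset$ always.

**Definition 2 (Certified Harmonic rule).** Fix $\varepsilon\in(0,1]$.

- Draw the slates. Independently, draw $k$ uniformly from $\{0,\dots,K-1\}$ and then $r$ uniformly from $\{1,\dots,2^k\}$.
- Each agent reports her top choice, her alternative of rank $r$, and her slate answers.
- Pick a uniformly random agent $i$. If $i\in E_k$, then with probability $\varepsilon/K$ return her alternative of rank $r$. In all other cases return her top choice.

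**Theorem 1.** *For every $\varepsilon\in(0,1]$, the Certified Harmonic rule uses a randomized ordinal query with $4\lceil\log m\rceil$ bits. It has metric distortion at most $3+\varepsilon$ and utilitarian distortion $O(\sqrt m\log^3m/\varepsilon)$.*

The two names take $2K$ bits, and the answers take at most $2K$ more. This is optimal up to a constant factor. Indeed, a rule with finite metric distortion must return the top choice of a lone agent with probability one, so it needs $m$ distinct ballots. The next two subsections prove the distortion bounds.

### 3.1 Metric Distortion Guarantees

Fix a consistent metric and an optimal alternative $X^*$. Write $c_i=d(i,X^*)$ and $c=\mathsf{sc}(X^*)$. The triangle inequality gives

$$\mathsf{sc}(Y)\le c+d(X^*,Y).\tag{3}$$

Let $\rho_k$ be the $\min(2^k,m)$-th smallest of the distances $d(X^*,Y)$, $Y\in\mathcal A$. Thus $0=\rho_0\le\dots\le\rho_K$.

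**Lemma 1.** *If $Y\in T_i^k$, then $d(X^*,Y)\le\rho_k+2c_i$. If $Y\notin T_i^k$, then $d(X^*,Y)\ge\rho_k-2c_i$.*

*Proof.* The vectors $d(i,\cdot)$ and $d(X^*,\cdot)$ differ by at most $c_i$ in every coordinate, so their order statistics do too. Hence $d(i,Y)\le\rho_k+c_i$ in the first case and $d(i,Y)\ge\rho_k-c_i$ in the second. Now apply the triangle inequality once more. ∎

In particular, the winner of Random Dictatorship has expected distance at most $2c$ from $X^*$. The next lemma shows that eligibility is a valid certificate.

**Lemma 2.** *For every realization of the slates and every $k$, we have $|E_k|\rho_k\le2knc$. Consequently, $\frac1n\sum_{k<K}|E_k|\rho_k\le K^2c$.*

*Proof.* Suppose $i$ answers high and $j$ answers low at level $\ell$. Then some $Z\in R_\ell$ lies in $T_i^{\ell-1}$ and outside $T_j^\ell$. Applying both parts of Lemma 1 to $Z$ gives

$$\rho_\ell-\rho_{\ell-1}\le2c_i+2c_j.$$

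There are $|B_\ell|$ disjoint such pairs, so $|B_\ell|(\rho_\ell-\rho_{\ell-1})\le2nc$. Sum over $\ell=1,\dots,k$ and use $|E_k|\le|B_\ell|$. ∎

Now condition on the slates. By Lemmas 1 and 2, the winner of Certified Harmonic satisfies

$$\mathbb E[d(X^*,\hat Y)]\le2c+\frac{\varepsilon}{K^2}\sum_{k<K}\frac{|E_k|}{n}\rho_k\le(2+\varepsilon)c.$$

By (3), the metric distortion is at most $3+\varepsilon$.

### 3.2 Utilitarian Distortion Guarantees

Fix the rankings and let $e_i^k=\Pr[i\in E_k]$. For a probability vector $w$ on the agents, define its *overlap* at level $\ell$ by

$$\phi_\ell(w)=2^{-\ell}\sum_{i,j}w_iw_j\,|T_i^\ell\cap T_j^\ell|.$$

A group with little overlap is often eligible, whatever the other agents report.

**Lemma 3.** *Let $1\le k\le K$. If $\sum_{\ell=0}^{k-1}\phi_\ell(w)\le1/300$, then $\sum_iw_ie_i^k>1/30$.*

*Proof.* Let $\mathrm{Hi}_\ell$ and $\mathrm{Lo}_\ell$ be the total weights of the agents answering high and low at level $\ell$. Then

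$$\mathbb E[\mathrm{Hi}_\ell]\ge1-e^{-1/4}>\tfrac15,\qquad\mathbb E[\mathrm{Lo}_\ell]\ge\tfrac12.$$

If a random set contains each element independently with probability $p$, the events that it misses $T$ and that it misses $T'$ have covariance

$$(1-p)^{|T\cup T'|}\big(1-(1-p)^{|T\cap T'|}\big)\le p\,|T\cap T'|.$$

Hence $\operatorname{Var}(\mathrm{Hi}_\ell)\le\phi_{\ell-1}(w)/4$ and $\operatorname{Var}(\mathrm{Lo}_\ell)\le\phi_\ell(w)/2$. Chebyshev's inequality gives

$$\Pr[\mathrm{Hi}_\ell<\tfrac1{10}]\le25\phi_{\ell-1}(w),\qquad\Pr[\mathrm{Lo}_\ell<\tfrac1{10}]\le4\phi_\ell(w).$$

We use the first bound for $\ell\le k$ and the second for $\ell<k$. For the remaining variable, Markov's inequality applied to $1-\mathrm{Lo}_k$ gives $\Pr[\mathrm{Lo}_k<1/10]\le5/9$.

Since $29/300+5/9<2/3$, with probability greater than $1/3$ all these $2k$ sets of agents have weight at least $1/10$. The set $E_k$ is one of them. ∎

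Let $\lambda(i)$ be the least $k$ with $e_i^k\le1/30$. Since $e_i^0=1$ and $e_i^K=0$, we have $1\le\lambda(i)\le K$. Call $H_i=T_i^{\lambda(i)-1}$ the *head* of agent $i$. Heads are determined by the profile of rankings and are used only in the analysis. Define

$$h(Y)=\frac1n\sum_{i:\,Y\in H_i}u_i(Y),\qquad V_i=\sum_{\ell=0}^{\lambda(i)-1}2^{-\ell}\sum_{Z\in T_i^\ell}h(Z),\qquad V=\frac1n\sum_iV_i.$$

The following lemma is the main step. It shows that little is lost by discarding all utility outside the heads.

**Lemma 4.** *We have $\|\mathsf{sw}\|_2^2\le604KV$ and $\|\mathsf{sw}\|_\infty\le301K^2\|h\|_\infty$. Both bounds remain valid if each $u_i$ sums to at most one.*

*Proof.* For $1\le k\le K$ and $Y\in\mathcal A$, put

$$F_{k,Y}=\{i:\lambda(i)=k,\ Y\notin H_i\},\qquad g_k(Y)=\frac1n\sum_{i\in F_{k,Y}}u_i(Y).$$

Then $\mathsf{sw}=h+g_1+\dots+g_K$.

Fix $k$ and $Y$ with $g_k(Y)>0$. Let $w_i=u_i(Y)/(n\,g_k(Y))$ on $F_{k,Y}$ and $w_i=0$ elsewhere. Every agent in $F_{k,Y}$ has $e_i^k\le1/30$, so Lemma 3 implies $\sum_{\ell<k}\phi_\ell(w)>1/300$.

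If $j\in F_{k,Y}$ and $Z\in T_j^\ell$ with $\ell<k$, then $Z\in H_j$ and $u_j(Y)\le u_j(Z)$. Thus $\sum_{j:Z\in T_j^\ell}w_j\le h(Z)/g_k(Y)$, and

$$\frac1{300}<\sum_iw_i\sum_{\ell<k}2^{-\ell}\sum_{Z\in T_i^\ell}\ \sum_{j:Z\in T_j^\ell}w_j\le\frac{\sum_iw_iV_i}{g_k(Y)}.\tag{4}$$

As $V_i\le K\|h\|_\infty$, this gives $g_k(Y)\le300K\|h\|_\infty$. Summing over $k$ proves the second bound.

For the first bound, (4) also gives

$$g_k(Y)^2\le\frac{300}{n}\sum_{i:\lambda(i)=k}u_i(Y)V_i,$$

which is trivially true when $g_k(Y)=0$. Summing over $Y$ and $k$ yields $\sum_k\|g_k\|_2^2\le300V$.

If $Y$ has level $\ell$ for $i$, then $u_i(Y)\le1/r_i(Y)\le2^{1-\ell}$. Therefore

$$\|h\|_2^2=\frac1n\sum_i\sum_{Y\in H_i}u_i(Y)h(Y)\le2V.$$

By Cauchy–Schwarz, $\|\mathsf{sw}\|_2^2\le(K+1)\cdot302V\le604KV$. ∎

We have $e_i^k>1/30$ whenever $k<\lambda(i)$, and $\mathsf{sw}\ge h$ coordinatewise. The winner of Certified Harmonic therefore satisfies

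$$\mathbb E[\mathsf{sw}(\hat Y)]\ge\frac{\varepsilon}{nK^2}\sum_i\sum_{k<K}e_i^k\,2^{-k}\sum_{Z\in T_i^k}\mathsf{sw}(Z)\ge\frac{\varepsilon V}{30K^2}=\Omega\Big(\frac{\varepsilon\|\mathsf{sw}\|_2^2}{K^3}\Big).\tag{5}$$

Together with (1), this completes the proof of Theorem 1. ∎

## 4 The Tradeoff with Randomized Elicitation

Ballots that carry cardinal information can push utilitarian distortion below $\sqrt m$. We now determine what this costs in bits and in metric distortion.

**Theorem 2.** *There is an absolute constant $C$ such that, for $C\log m\le b\le m$ and $4\le D<\infty$,*

$$U^{\rm rand}(b,D)=\tilde\Theta\Big((m/b)^{1/3}+\sqrt{m/D}\Big).$$

### 4.1 Lower Bound

Mandal et al. [16] (see also [17]) prove that utilitarian distortion $U$ requires $b=\tilde\Omega(m/U^3)$, even when the query and the winner are both random. Their queries are functions of the utilities, and so are ours once ties in the rankings are broken in a fixed way. This gives the first term.

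The second term holds for ballots of any length. Consider a rule with metric distortion at most $D$ and utilitarian distortion at most $U$, and fix a rational $q\in(0,1/2]$. Place an alternative $X$ and a $q$ fraction of the agents at the point $1$ of the real line. Place all other agents and alternatives at $0$. Each agent divides her utility equally among the alternatives at her own location.

The optimal social cost is $q$, and $\mathsf{sc}(X)\ge1/2$. So $X$ wins with probability at most $2Dq$. Its welfare is $q$, while every other alternative has welfare at most $2/m$. Hence $q\le U(2Dq^2+2/m)$. Letting $q$ tend to $1/\sqrt{mD}$ gives $U\ge\frac14\sqrt{m/D}$.

### 4.2 Upper Bound

It is not enough to find an alternative of high welfare, because we must also bound its distance from the agents. The next rule estimates welfare using only alternatives named by eligible agents. Call $(\sigma_i,\bar u_i)$ the *rounded type* of agent $i$. There are finitely many rounded types.

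**Definition 3 (Certified Sampling rule).** Fix an integer $1\le G\le m$, and put $t=\lceil m/G^3\rceil$ and $\tau=tG$.

- Draw the following independently: the slates; a uniform *bucket* in $\{1,\dots,G\}$ for each rounded type; a *pool* $\Pi$ containing each alternative independently with probability $1/G$; and a uniform *shift* $\xi_{g,Y}\in[0,1)$ for each bucket $g$ and alternative $Y$.
- An agent $i$ in bucket $g$ computes $N_i(Y)=\lfloor\tau\bar u_i(Y)+\xi_{g,Y}\rfloor$. Her *list* is $\{Y\in\Pi:N_i(Y)>0\}$. She reports her top choice, slate answers, and bucket. If her list has at most $4t+1$ members, she also reports each member $Y$, with its level and $N_i(Y)$.
- A bucket is *small* if it contains at most $5n/G$ agents. A report of $Y$ by $i$ *counts* if her bucket is small and she is eligible at her level for $Y$. Let $\hat s(Y)$ be the sum of $N_i(Y)/(n\tau)$ over the reports that count.
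- If $\max_Y\hat s(Y)\ge G/m$, return a maximizer. Otherwise run Random Dictatorship.

Since $N_i(Y)\le\tau\le2m$, ballots have $O(t\log m)$ bits. Given the buckets, $\mathbb E[N_i(Y)]=\tau\bar u_i(Y)$.

**Lemma 5.** *Certified Sampling has metric distortion at most $3+3K^2m/G^2$.*

*Proof.* When a maximizer is returned, its distance from $X^*$ is at most $\frac mG\sum_Y\hat s(Y)d(X^*,Y)$. Condition on the slates. Each alternative is in the pool with probability $1/G$, and $\|\bar u_i\|_1\le1$. So Lemmas 1 and 2 give

$$\mathbb E\Big[\sum_Y\hat s(Y)d(X^*,Y)\Big]\le\frac1{Gn}\sum_i\Big(2c_i+\sum_{k:\,i\in E_k}\rho_k\Big)\le\frac{(2+K^2)c}{G}.$$

The Random Dictatorship step adds at most $2c$ to the expected distance. The claim follows from (3). ∎

**Lemma 6.** *On any profile, let $W_{\rm CS}$ and $W_{\rm RD}$ be the expected welfare of Certified Sampling and of Random Dictatorship. Then*

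$$\|\mathsf{sw}\|_\infty=O\big(K^2G\,(W_{\rm CS}+W_{\rm RD}+K/m)\big).$$

*Proof.* Define $h$ as in Section 3.2, but using the rounded utilities, and let $X$ maximize $h$. By (2) and Lemma 4, $\|\mathsf{sw}\|_\infty\le602K^2h(X)$.

Call a rounded type *heavy* if more than $n/G$ agents have it, and *light* otherwise. Random Dictatorship picks an agent of a given heavy type with probability greater than $1/G$. Her top choice has welfare at least that type's contribution to $h(X)$. So if heavy types contribute at least half of $h(X)$, then $W_{\rm RD}\ge h(X)/(2G)$ and we are done.

Assume that light types contribute at least half, and condition on $X\in\Pi$. Consider an agent $i$ of light type with $X\in H_i$.

- She is eligible at her level for $X$ with probability greater than $1/30$. This event depends only on the slates.
- In expectation, at most $n/G$ agents of other rounded types share her bucket. By Markov's inequality, the bucket is small with probability at least $3/4$.
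- Given the buckets, her list has at most $\tau/G=t$ members other than $X$ in expectation. It therefore has at most $4t$ such members with probability at least $3/4$, independently of $N_i(X)$.

Summing over these agents,

$$\mathbb E[\hat s(X)\mid X\in\Pi]\ge\frac1{30}\cdot\frac9{16}\cdot\frac{h(X)}2\ge\frac{h(X)}{110}.$$

Next we bound the error $\Gamma=\max\{0,\max_Y(\hat s(Y)-2\mathsf{sw}(Y))\}$. Condition on everything except the shifts, and fix $Y$. For each small bucket $g$, let

$$Z_g=\frac1{n\tau}\sum_{i\text{ in bucket }g}\big(N_i(Y)-\lfloor\tau\bar u_i(Y)\rfloor\big).$$

These variables are independent and lie in $[0,\delta]$, where $\delta=5/(G\tau)\le5G/m$.

Let $a\ge0$ be the sum of $\lfloor\tau\bar u_i(Y)\rfloor/(n\tau)$ over agents in small buckets. Then $\hat s(Y)\le a+\sum_gZ_g$ and $a+\sum_g\mathbb E[Z_g]\le\mathsf{sw}(Y)$. Hence

$$\hat s(Y)-2\mathsf{sw}(Y)\le\sum_g(Z_g-2\mathbb E[Z_g]).$$

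Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E[e^{Z_g/\delta}]\le e^{2\mathbb E[Z_g]/\delta}$. It follows that $\mathbb E[e^{(\hat s(Y)-2\mathsf{sw}(Y))/\delta}]\le1$. Summing over $Y$ gives $\mathbb E[e^{\Gamma/\delta}]\le m+1$, and Jensen's inequality gives $\mathbb E[\Gamma]\le\delta\ln(m+1)\le10KG/m$.

The winner always satisfies $2\mathsf{sw}(\hat Y)\ge\hat s(X)-\Gamma-G/m$. When a maximizer is returned, this follows from the definition of $\Gamma$, and otherwise the right side is negative. Since $\Pr[X\in\Pi]=1/G$,

$$W_{\rm CS}\ge\frac1{2G}\Big(\frac{h(X)}{110}-\frac{11KG}{m}\Big).$$

Rearranging proves the lemma. ∎

*Proof of the upper bound in Theorem 2.* Put $t_0=\lfloor b/(C\log m)\rfloor\ge1$ and

$$G=\Big\lceil\max\big\{(m/t_0)^{1/3},\sqrt{m/D}\big\}\Big\rceil.$$

With probability $1/(24K^2)$ run Certified Sampling. Otherwise run Certified Harmonic with $\varepsilon=1/2$. Since $t\le t_0$, both ballots fit in $b$ bits when $C$ is large enough. By Theorem 1 and Lemma 5, the metric distortion is at most

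$$\frac72+\frac{m}{8G^2}\le\frac72+\frac D8\le D.$$

Let $W$ be the expected welfare of this rule. Then $W_{\rm CS}=O(K^2W)$. Also $W_{\rm RD}=O(W)$, because Certified Harmonic returns its chosen agent's top choice with probability at least $1/2$. Finally, (1) and (5) give $1/m=O(K^3W)$. Lemma 6 now bounds the utilitarian distortion by $O(K^6G)$. ∎

## 5 The Tradeoff with Deterministic Elicitation

We now show that the randomness in the query is essential.

**Theorem 3.** *There is an absolute constant $C$ such that, for $C\log m\le b\le m$ and $4\le D<\infty$,*

$$U^{\rm det}(b,D)=\tilde\Theta\Big(\frac mb+\frac m{\sqrt{bD}}+\frac{(m/b)^{3/2}}{\sqrt D}\Big).$$

*For all sufficiently large $m$, the lower bound holds for every $b\ge1$ and every finite $D\ge1$, with a loss of only a factor $O(\log m)$.*

**Corollary 1.** *A rule with deterministic elicitation, constant metric distortion, and utilitarian distortion $\tilde O(\sqrt m)$ needs $\tilde\Omega(m)$ bits per agent. This holds even if its ballots depend on utilities and its winner is random.*

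The corollary follows from the term $m/\sqrt{bD}$.

### 5.1 Lower Bound

Fix a $b$-bit query and assume that $m$ is large. We build an electorate from two groups. The ballots of the first group force the rule to put most of its probability on a set $S$, although that group may get little utility from $S$. The second group supplies an alternative of high welfare outside $S$.

A nonempty family of sets is *$\kappa$-spread* if every set $Z$ is contained in at most a $\kappa^{-|Z|}$ fraction of its members. We use the following consequence of Frankston, Kahn, Narayanan, and Park [12, Theorem 1.6].

**Lemma 7 ([12]).** *There is an absolute constant $C_0$ such that, for all large $m$, every $(C_0\log m)$-spread family on at most $m$ points has two disjoint members. (Both may be the empty set.)*

To derive this, pad the ground set to $2m$ points. The cited theorem shows that a uniformly random half contains a member with probability tending to one. So some half and its complement both contain members.

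Split $\mathcal A$ into $\mathcal A_1$ and $\mathcal A_2$, with $|\mathcal A_1|=m_1=\lfloor m/2\rfloor$. Put

$$\kappa=C_0\log m,\qquad r=\Big\lfloor\frac{m_1}{8\kappa}\Big\rfloor,\qquad\beta=\frac b{r^2}.$$

For $S\subseteq\mathcal A_1$ of size $2r$, let $\Theta_S$ be the set of types that:

- rank $S$ first, then $\mathcal A_2$, then $\mathcal A_1\setminus S$; and
- have utility $1/r$ for each of their top $r$ alternatives.

Let $\Theta'_S$ consist of the types in $\bigcup_{S'}\Theta_{S'}$ whose ballot is also cast by some type in $\Theta_S$.

**Lemma 8.** *There are a set $S$ and a rational distribution $\nu$ on $\Theta'_S$ such that $\mathbb E_\nu[u(Y)]\le\beta$ for all $Y\in S$.*

*Proof.* Suppose not. By the minimax theorem for finite games with rational payoffs, each $S$ then carries a distribution $p_S$ such that

$$\sum_{Y\in S}p_S(Y)u(Y)>\beta\quad\text{for every type in }\Theta'_S.\tag{6}$$

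Let $L_S$ consist of $r$ members of $S$ with the smallest probabilities under $p_S$. Each has probability at most $1/r$. Choose a type $\theta_S\in\Theta_S$ whose top $r$ alternatives form $L_S$. By the pigeonhole principle, there is a family $\mathcal F$ of at least $2^{-b}\binom{m_1}{2r}$ sets $S$ whose types $\theta_S$ all cast the same ballot.

For $J\subseteq I\subseteq\mathcal A_1$, let

$$\mathcal F(I,J)=\{S\in\mathcal F:I\subseteq S,\ L_S\cap I=J\}.$$

Among the pairs with $|\mathcal F(I,J)|\ge(2\kappa)^{-|I|}|\mathcal F|$, which include $(\emptyset,\emptyset)$, choose one that maximizes $|I|$. Counting the $2r$-sets that contain $I$ gives

$$(2\kappa)^{-|I|}|\mathcal F|\le\Big(\frac{2r}{m_1}\Big)^{|I|}\binom{m_1}{2r}\le(4\kappa)^{-|I|}\,2^b|\mathcal F|.$$

Hence $|I|\le b$.

The family $\{S\setminus I:S\in\mathcal F(I,J)\}$ is $\kappa$-spread. Otherwise, some nonempty $Z$ disjoint from $I$ would lie in more than a $\kappa^{-|Z|}$ fraction of its members. The most common of the $2^{|Z|}$ possible values of $L_S\cap Z$ would then give an admissible pair with first component $I\cup Z$, contradicting maximality.

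By Lemma 7, there are $S,S'\in\mathcal F(I,J)$ with $S\cap S'=I$. Then $L_{S'}\cap S=J\subseteq L_S$. The type $\theta_{S'}$ belongs to $\Theta'_S$, and its expected utility under $p_S$ is

$$\frac{p_S(J)}r\le\frac{|J|}{r^2}\le\beta.$$

This contradicts (6). ∎

Fix this $S$. Call a type *special* if it ranks $\mathcal A_2$ first, then $S$, then $\mathcal A_1\setminus S$, and its utility is supported on $\mathcal A_2$.

**Lemma 9.** *Let $(\alpha,\omega)$ be either $(1,1)$ or $(\frac1{4b},\frac4m)$. There are a random alternative $X\in\mathcal A_2$ and, for each value of $X$, a finitely supported rational distribution $P_X$ on special types, with the following properties.*

1. *The distribution of the ballot under $P_X$ does not depend on $X$.*
2. *$\mathbb E_X\mathbb E_{P_X}[u(X)]\ge\alpha$.*
3. *$\mathbb E_X\mathbb E_{P_X}[u(Y)]\le\omega$ for every fixed $Y$.*

*Proof.* For $(1,1)$, take a fixed $X$ and a single special type with $u(X)=1$.

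For the other pair, we use the standard information argument for the indexing problem. Draw $Y_1,\dots,Y_{2b}$ independently and uniformly from $\mathcal A_2$. Let $u$ be their empirical distribution, and complete it to a special type by breaking ties in a fixed way. Write $P$ for the resulting law of the type and $M$ for its ballot.

By independence, the mutual informations $I(Y_j;M)$ sum to at most $b$ bits. Fix $j$ for which $I(Y_j;M)$ is at most half a bit, and let $X$ be uniform on $\mathcal A_2$. For a ballot $z$, put

$$a_{X,z}=\min\{\Pr[M=z],\ \Pr[M=z\mid Y_j=X]\}.$$

Pinsker's inequality gives $\mathbb E_X\sum_za_{X,z}\ge1-\sqrt{(\ln2)/4}>1/2$. Omitting terms of weight zero, define

$$P_X=\sum_za_{X,z}\,P(\cdot\mid M=z,Y_j=X)+\sum_z\big(\Pr[M=z]-a_{X,z}\big)P(\cdot\mid M=z).$$

Ballot $z$ has probability $\Pr[M=z]$ under every $P_X$, which proves property 1. Types in the first sum have $u(X)\ge1/(2b)$, which proves property 2.

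The two sums are pointwise at most $P(\cdot\mid Y_j=X)$ and $P$, respectively. Hence $\mathbb E_X[P_X]\le2P$. Property 3 follows because $\mathbb E_P[u(Y)]\le2/m$. ∎

*Proof of the lower bound in Theorem 3.* Suppose a rule using the fixed query has metric distortion at most $D$ and utilitarian distortion at most $U$. Fix a rational $q\in(0,1)$ and one of the pairs $(\alpha,\omega)$.

For each value of $X$, form a profile with $(1-q)n$ agents in proportions $\nu$ and $qn$ agents in proportions $P_X$. Choose $n$ so that all counts are integers. By property 1, we can order the agents so that the vector of ballots does not depend on $X$. Let $p$ be the distribution of the winner on these ballots.

In any one of these profiles, replace each type in the first group by a type in $\Theta_S$ with the same ballot. The new profile is consistent with the following points on the line, for any $x\ge2$:

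- the first group and $S$ at $0$;
- the second group at $1$;
- $\mathcal A_2$ at $2$;
- $\mathcal A_1\setminus S$ at $x$.

Alternatives in $S$ have social cost $q$, those in $\mathcal A_2$ have cost at least $1$, and the rest have cost at least $x-1$. Since $x$ is arbitrary, the metric guarantee forces

$$p(\mathcal A_1\setminus S)=0\qquad\text{and}\qquad p(\mathcal A_2)\le Dq.$$

Return to the original profiles. The first group has no utility for $\mathcal A_2$, and the second has none for $\mathcal A_1$. Averaging the utilitarian guarantee over $X$ and using Lemmas 8 and 9 gives

$$q\alpha\le U\big((1-q)\beta+\min\{1,Dq\}\,q\omega\big).$$

By continuity, this holds for all real $q\in(0,1]$. Taking $q=1$ gives $U\ge\alpha/\omega$. We also have

$$U\ge\frac{\alpha}{2\sqrt{\beta D\omega}}.$$

If $\beta\le D\omega$, this follows by taking $q=\sqrt{\beta/(D\omega)}$. Otherwise it follows from $U\ge\alpha/\omega$. Substituting the two pairs yields

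$$U\ge\max\Big\{\frac m{16b},\ \frac r{2\sqrt{bD}},\ \frac{r\sqrt m}{16\,b^{3/2}\sqrt D}\Big\}.$$

Since $r=\Theta(m/\log m)$, this is the claimed bound. ∎

### 5.2 Upper Bound

A simple format matches the lower bound. Each agent reports her top $t=\lfloor b/(C\log m)\rfloor$ alternatives in order, with their rounded utilities. Let $v_i$ equal $\bar u_i$ on these alternatives and zero elsewhere. We use the truncation idea of [14] with a random dictator's choice as the cutoff. The resulting comparison step resembles the Random Referee rule of Fain et al. [10].

**Lemma 10.** *Let $D\ge4$. Suppose that vectors $0\le w_i\le v_i$ and a number $\gamma\ge0$ are computed from the ballots, and put $w=\frac1n\sum_iw_i$. If $\gamma\|w\|_1\le1$ and $\gamma\|w_i\|_1\le D/8$ for all $i$, then the ballots determine a lottery with metric distortion at most $D$ and expected welfare at least $\gamma\|w\|_2^2/2$.*

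*Proof.* Draw $\hat X$ by Random Dictatorship. Independently, choose a pair $(i,Y)$ with probability $\gamma w_i(Y)/n$, and return whichever of $Y$ and $\hat X$ agent $i$ prefers. Her ballot reveals this because $Y$ is in her top $t$. With the remaining probability, return $\hat X$.

When $(i,Y)$ is chosen, $d(X^*,\hat Y)\le d(X^*,\hat X)+2c_i$. Thus $\mathbb E[d(X^*,\hat Y)]\le(2+D/4)c$. By (3), the metric distortion is at most $3+D/4\le D$.

Now fix $\hat X$. Write $w(Y)=w^+(Y)+w^-(Y)$, where $w^-(Y)$ is the contribution of agents who prefer $\hat X$ to $Y$. Then $\mathsf{sw}(Y)\ge w^+(Y)$ and $\mathsf{sw}(\hat X)\ge w^-(Y)$. The expected welfare is at least

$$\gamma\sum_Y\big(w^+(Y)^2+w^-(Y)^2\big)\ge\frac\gamma2\|w\|_2^2.\qquad∎$$

*Proof of the upper bound in Theorem 3.* Put $v=\frac1n\sum_iv_i$, $a=\|v\|_\infty$, and $\mu=\|v\|_1$. By (2), $\|v_i\|_1\ge t/(2m)$. Every alternative that agent $i$ does not report has rounded utility at most $\|v_i\|_1/t$ for her. So (2) also gives

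$$\|\mathsf{sw}\|_\infty\le2(a+\mu/t).\tag{7}$$

Mix the following three lotteries from Lemma 10 with equal probabilities.

1. Take $w_i=t\,v_i/(2m\|v_i\|_1)$ and $\gamma=m/t$. The welfare is at least $t/(8m^2)$.
2. Take $w_i$ to be $v_i$ restricted to one maximizer of $v$, and $\gamma=\min\{D/8,1/a\}$. The welfare is at least $\frac12\min\{Da^2/8,a\}$.
3. Take $w_i=v_i$ and $\gamma=\min\{D/8,1/\mu\}$. The welfare is at least $\frac1{2m}\min\{D\mu^2/8,\mu\}$.

The first and third bounds use $\|w\|_2^2\ge\|w\|_1^2/m$. The mixture has metric distortion at most $D$, and its expected welfare $W$ satisfies

$$\frac1{\sqrt W}=O\Big(\frac m{\sqrt t}\Big),\qquad a=O\Big(W+\sqrt{\frac WD}\Big),\qquad\mu=O\Big(mW+\sqrt{\frac{mW}D}\Big).$$

Substituting into (7) gives

$$\frac{\|\mathsf{sw}\|_\infty}W=O\Big(\frac mt+\frac m{\sqrt{tD}}+\frac{(m/t)^{3/2}}{\sqrt D}\Big).$$

Since $t=\Theta(b/\log m)$, the theorem follows. ∎

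## 6 Discussion

When all agents answer the same query in one round, constant metric distortion together with utilitarian distortion $\tilde O(\sqrt m)$ takes $\Theta(\log m)$ bits if the query is random and $\tilde\Theta(m)$ bits if it is deterministic. The conflict that [14] found for top-$t$ ballots thus extends to every short deterministic format, and a random query removes it up to logarithmic factors.

We have not determined those factors. In particular, we do not know whether polylogarithmic ballots allow constant metric distortion with utilitarian distortion $O(\sqrt m)$. Our certificates also rely on agents seeing the same slates, so the tradeoff may differ if agents have only private randomness. Finally, our model assumes no relation between distances and utilities beyond the ranking. It would be interesting to know how Theorems 2 and 3 change when utilities are a known function of the distances.
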